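# From Counting Stable Models to Computing Them: A Hierarchy Based on Shannon Inequalities

Claude

*Autonomous unpublished manuscript*

## Abstract

In Ben-Eliyahu's hierarchy $\Omega_1,\Omega_2,\dots$, one number $k$ bounds both how many stable models a knowledge base has and how long it takes to find them. There the count is a by-product of the algorithm. We ask whether one can go the other way, and show that one can for counting arguments that apply Shannon's entropy inequalities to the dependency graph. Given such an argument for the bound $k$, with $S$ steps counted with repetition, all stable models can be found in time $k\,(Sl)^{O(1)}$, where $l$ is the length of the knowledge base. Earlier general methods for turning entropy proofs into algorithms, developed for database joins, treat the size of the proof as a constant.

If each component of the dependency graph is divided into at most $q$ groups of atoms, for instance by predicate name, the best bound of this kind over the groups can be computed, and met, with overhead $2^{O(q)}l^{O(1)}$. For $q=O(\log l)$ and a suitable grouping, this gives a polynomially recognizable hierarchy that contains Ben-Eliyahu's level by level. On a ring of five groups of $d$ atoms its bound is $O(2^{5d/2})$, whereas the best deletion backdoor may give $2^{3d}$.

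## 1. Introduction

Ben-Eliyahu (1996) arranged all knowledge bases, that is, normal logic programs, into classes $\Omega_1,\Omega_2,\dots$. The first class consists of the stratified knowledge bases, and the class of any knowledge base can be determined in advance from its structure. A member of $\Omega_k$ has at most $k$ stable models, and they can be listed in $k$ times a polynomial number of steps.

The index $k$ thus does two jobs. In general a bound on the number of models is no help in finding them: satisfiability remains hard, under randomized reductions, when there is at most one solution (Valiant & Vazirani, 1986). We therefore ask:

> If we prove from the dependency graph that a knowledge base has at most $k$ stable models, can we find them in time proportional to $k$, even when the proof describes no way of doing so?

### 1.1 Bounds That Come from Guessing

For the familiar bounds the question does not arise. One selects atoms whose values determine the rest of a stable model, and tries all their values. The selected atoms may be those that appear negated (Ben-Eliyahu, 1996), or a set meeting all cycles of a suitable kind (Gottlob, Scarcello, & Sideri, 2002; Fichte & Szeider, 2015). Such a set is called a *backdoor*. The count is then the number of trials.

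### 1.2 Bounds That Do Not

Suppose the atoms form five groups of size $d$, arranged in a ring, and the body of each rule mentions only the two groups adjacent to that of its head. A backdoor may need $3d$ atoms. Yet there are never more than $2^{5d/2}$ stable models. The proof, known from guessing games (Riis, 2007; Christofides & Markström, 2011), picks a stable model at random and adds up inequalities between the entropies of its parts. It names no set of $5d/2$ atoms to guess.

### 1.3 From Bounds to Algorithms

We call an entropy argument of this kind a *certificate*, and we prove the following.

- A given certificate with $S$ steps for the bound $k$ can be executed in time $k\,(Sl)^{O(1)}$ (Theorem 3.3). This is the main result. It holds for every propositional knowledge base.
- If each component is divided into at most $q$ groups, then among the certificates that respect the groups a nearly best one has size $2^{O(q)}l^{O(1)}$, and it can be found in that time. This yields the new hierarchy (Theorem 4.3 and Corollary 4.4).
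- For unary first-order knowledge bases without mutual positive recursion, the true exponent of the largest number of stable models is the guessing number of the dependency graph (Theorem 5.1). On the ring our exponent $5/2$ is therefore optimal, although it is not optimal on every graph.

The idea of executing an entropy proof is due to Abo Khamis, Ngo, and Suciu (2016, 2017, 2025), who use it to evaluate a fixed database query. Their algorithms split into cases as they follow the proof. This is affordable when the proof has constant size, but a hierarchy must handle proofs that grow with the knowledge base. Our algorithm never splits into cases.

$$*\;*\;*$$

Section 2 defines certificates, and Section 3 shows how to execute them. Section 4 constructs short certificates and builds the hierarchy. Section 5 treats first-order knowledge bases and lower bounds. Sections 6 and 7 discuss earlier work and what remains open.

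## 2. Preliminary Definitions

A *knowledge base* $\Pi$ is a finite set of rules

$$C\longleftarrow A_1,\dots,A_i,\ \mathit{not}\ B_1,\dots,\mathit{not}\ B_j$$

over a set $V$ of $n$ atoms. Its length is $l\ge n$. We identify a set of atoms $M$ with a truth assignment, and write $M_A$ for its restriction to $A\subseteq V$. The union of two consistent interpretations $I$ and $J$ is $I+J$. Logarithms are to base 2.

We use the following characterization of the stable models of Gelfond and Lifschitz (1988). A set $M$ is *stable* iff it satisfies every rule and each of its atoms has a *proof*, that is, a noncircular derivation by rules whose negated atoms lie outside $M$ (Elkan, 1990). Stability can be tested in linear time, and no stable model contains another.

The *dependency graph* has a positive or negative edge from each body atom of a rule to its head, according to the sign of the occurrence. A directed cycle is *bad* if it contains a negative edge. A knowledge base without bad cycles is *stratified*. It has exactly one stable model, which can be found in linear time. In this paper a *backdoor* is a set of atoms that meets every bad cycle.

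Suppose $I$ interprets a set of atoms that is disjoint from $U$ and includes the tail of every edge entering $U$ from outside. Then $\Pi[U,I]$ denotes the knowledge base over $U$ obtained as follows: take the rules with heads in $U$, delete those with a body literal that $I$ makes false, and erase the literals that $I$ makes true. If $M$ is stable and extends $I$, then $M_U$ is a stable model of $\Pi[U,I]$. Indeed, it satisfies these rules, and a proof for $M$ becomes a proof for $M_U$ when the rules about other atoms are dropped.

The *closure* $cl(A)$ of $A\subseteq V$ consists of $A$ and all atoms that cannot be reached from a bad cycle once $A$ is deleted from the graph. A cycle is understood to reach its own atoms.

**Lemma 2.1** *The operator $cl$ is monotone and idempotent. There is a linear-time procedure* Extend *that maps each interpretation of $A$ to an interpretation of $cl(A)$, and maps $M_A$ to $M_{cl(A)}$ whenever $M$ is stable.*

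**Proof:** Deleting more atoms creates no cycle or path, so $cl$ is monotone. If $P\notin cl(A)$, some bad cycle and some path from it to $P$ avoid $A$. All their atoms lie outside $cl(A)$, so $P\notin cl(cl(A))$.

Let $U=cl(A)\setminus A$. Every edge into $U$ starts in $cl(A)$, and $U$ contains no bad cycle. Hence $\Pi[U,I]$ is defined and stratified for every interpretation $I$ of $A$. Extend adds its unique stable model to $I$. When $I=M_A$, that model is $M_U$. □

A counting argument is built from three kinds of *steps*. Each step has input sets, output sets, and a cost.

| Step | Inputs | Outputs | Cost | Inequality |
|---|---|---|---|---|
| guess$(A)$ | none | $A$ | $\lvert A\rvert$ | $h(A)\le \lvert A\rvert$ |
| derive$(A,B)$, where $B\subseteq cl(A)$ | $A$ | $B$ | $0$ | $h(B)\le h(A)$ |
| exchange$(A,B)$ | $A,\ B$ | $A\cup B,\ A\cap B$ | $0$ | $h(A\cup B)+h(A\cap B)\le h(A)+h(B)$ |

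Each inequality says that the sum of $h$ over the outputs exceeds its sum over the inputs by at most the cost.

**Definition 2.2** *A* certificate *of order $m\ge1$ is a list of steps, with repetitions allowed, in which every set occurs at least as often as an output as it does as an input, and $V$ occurs at least $m$ more times. Its* size *is the number of steps. Its* cost *is the total cost of its steps divided by $m$.*

The steps need not admit an order in which each input is produced before it is used. Deleting edges only enlarges closures, so a certificate remains valid when edges are deleted.

**Proposition 2.3** *A knowledge base with a certificate of cost $c$ has at most $2^c$ stable models.*

**Proof:** Suppose there is a stable model. Choose one, $M$, uniformly at random, and let $h(A)$ be the entropy of $M_A$. The guess and exchange inequalities are standard properties of entropy, and the derive inequality follows from Lemma 2.1. Adding the inequalities of all the steps, and using $h\ge0$, gives $m\,h(V)\le mc$. Finally, $h(V)$ is the logarithm of the number of stable models. □

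A backdoor $X$ gives the certificate guess$(X)$, derive$(X,V)$, of cost $|X|$. Exchange steps allow us to do better.

**Example 2.4** In a *ring knowledge base*, $V$ is divided into groups $P_1,\dots,P_5$ of size $d$, and the body of a rule about an atom of $P_i$ uses only $P_{i-1}\cup P_{i+1}$, with indices modulo 5. Write $13$ for $P_1\cup P_3$, and so on. The following steps form a certificate of order 2:

- guess$(13)$, derive$(13,123)$, guess$(24)$, derive$(24,234)$;
- exchange$(123,234)$, whose outputs are $1234$ and $23$;
- guess$(5)$, exchange$(23,5)$;
- derive$(1234,V)$, derive$(235,V)$.

Its cost is $(2d+2d+d)/2=5d/2$.

Now suppose that all the permitted negative edges are present. A set that meets every cycle of length two must contain one of any two adjacent groups entirely, so it has at least $3d$ atoms. These cycles have two negative edges each, so the same holds for sets that need only meet the even cycles. Ben-Eliyahu's index for such a knowledge base is $2^{5d}$.

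## 3. An Algorithm That Executes a Counting Argument

It is natural to read a guess as a list of interpretations, a derivation as a call to Extend, and an exchange as a consistent Cartesian product. There are two obstacles. The product may be too large: in Example 2.4 the first exchange can produce $2^{3d}$ interpretations. Also, the steps may depend on one another circularly.

We deal with the first obstacle by weighting the interpretations and discarding the light ones. We deal with the second by starting from empty lists and running all the steps repeatedly.

### 3.1 Operations on Weighted Tables

Fix a certificate of order $m$, size $S$, and cost $c$. We may assume $c\le n$, since otherwise guess$(V)$ alone is a better certificate. Put

$$b=\lceil c\rceil+3,\qquad \theta=2^{-b},\qquad \eta=\frac{\theta}{4S}.$$

A *table* $t$ over $A$ gives each interpretation $I$ of $A$ a weight $t(I)$. The weight is either 0 or a multiple of $\eta$ that is at least $\theta$. Only the *entries*, the interpretations of nonzero weight, are stored. The *mass* $\|t\|$ is the sum of the weights, so $t$ has at most $2^b\|t\|$ entries.

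The steps act on tables as follows.

- **guess$(A)$** gives every interpretation of $A$ the weight $2^{-|A|}$ if $|A|\le b$. Otherwise it returns the empty table.
- **derive$(A,B)$** applies Extend to each entry and restricts the result to $B$. It keeps the weights, adding them when results coincide.
- **exchange$(A,B)$** receives $t$ over $A$ and $t'$ over $B$. For an interpretation $K$ of $A\cap B$, let $\alpha(K)$ and $\alpha'(K)$ be the total weights of its extensions in $t$ and in $t'$. The output over $A\cap B$ is
$$u(K)=\max\{\alpha(K),\alpha'(K)\}.$$
For entries $I$ of $t$ and $J$ of $t'$ with common restriction $K$, the output $v$ over $A\cup B$ gives $I+J$ the weight
$$\frac{t(I)\,t'(J)}{u(K)},\tag{1}$$
rounded down to a multiple of $\eta$, provided that (1) is at least $\theta$. All other weights of $v$ are 0.

The maximum in the definition of $u$ is the essential choice. An interpretation that is missing from one input can still pass its restriction on through the other. Moreover, this protection costs no mass.

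**Lemma 3.1** *The output of a guess has mass at most 1. For the other steps, the total mass of the outputs is at most that of the inputs.*

**Proof:** Only exchange needs an argument. For each $K$ with $u(K)>0$, the numbers (1) add up to

$$\frac{\alpha(K)\alpha'(K)}{\max\{\alpha(K),\alpha'(K)\}}=\min\{\alpha(K),\alpha'(K)\}.$$

Adding $u(K)$ gives $\alpha(K)+\alpha'(K)$. Summing over $K$ yields $\|u\|+\|v\|\le\|t\|+\|t'\|$. □

Now fix a stable model $M$. For a table $t$ over $A$, define

$$\varphi(t)=-\log\max\{\theta,\ t(M_A)\},\qquad \psi(t)=\varphi(t)+(\|t\|-1)\log e.$$

Note that $\varphi(t)\le b$. The potential $\psi$ will do for the single model $M$ what entropy did for a random model. Let $\beta=b-\log e$, so that $\beta>c+3/2$.

**Lemma 3.2**

1. *Every table has $\psi(t)\ge0$. If $M_A$ is not an entry of $t$, then $\psi(t)\ge\beta$, with equality for the empty table.*
2. *In every step, the sum of $\psi$ over the outputs exceeds its sum over the inputs by at most the cost of the step plus $1/(2S)$.*

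**Proof:** If $M_A$ is not an entry, then $\psi(t)=\beta+\|t\|\log e$. If it has weight $x>0$, then

$$\varphi(t)=-\log x\ge(1-x)\log e\ge(1-\|t\|)\log e.$$

This proves part 1.

For part 2, the output of guess$(A)$ has $\varphi\le|A|$ and mass at most 1, so it has $\psi\le|A|$. The other steps have as many outputs as inputs and do not increase mass. For them it suffices to prove the claim with $\varphi$ in place of $\psi$.

In derive$(A,B)$, the output weight of $M_B$ is at least the input weight of $M_A$, by Lemma 2.1.

In exchange$(A,B)$, let $x=t(M_A)$, $y=t'(M_B)$, and $z=u(M_{A\cap B})$. Then $z\ge\max\{x,y\}$.

**case $xy=0$:** Say $x=0$. Then $\varphi(v)\le b=\varphi(t)$, and $z\ge y$ gives $\varphi(u)\le\varphi(t')$.

**case $xy>0$:** Let $w=xy/z$. If $w<\theta$, then $\varphi(v)=b<-\log w$. Otherwise

$$v(M_{A\cup B})\ge w-\eta\ge w\left(1-\frac1{4S}\right).$$

Since $-\log(1-\xi)\le2\xi$ for $0\le\xi\le1/2$, in either event $\varphi(v)\le-\log w+1/(2S)$. Adding $\varphi(u)=-\log z$, we get

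$$\varphi(u)+\varphi(v)\le-\log x-\log y+\frac1{2S}=\varphi(t)+\varphi(t')+\frac1{2S}.\qquad\square$$

### 3.2 The Algorithm

Algorithm CERTIFIED-ALL-STABLE (CAS) appears in Figure 1. There, an input or output means one occurrence of a set in one step. Definition 2.2 guarantees that the choices in lines 1 and 2 can be made.

---

CERTIFIED-ALL-STABLE

Input: A knowledge base $\Pi$ and a certificate of order $m$, size $S$, and cost $c$.
Output: All stable models of $\Pi$.

1. Attach to each input a different output that is labeled by the same set. Call these outputs *used*.
2. Choose $m$ unused outputs labeled $V$. Call them *final*.
3. Place the empty table on every output.
4. Repeat for $2Sb$ rounds:

   (a) Perform every step. Each input reads the table that its attached output held before this round, and the results replace the old tables.

   (b) Test every entry of the final outputs, and record those that are stable.

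5. Return the recorded models, without duplicates.

---

Figure 1: Algorithm CAS

**Theorem 3.3** *Given a knowledge base of length $l$ and a certificate for it of size $S$ and cost $c$, algorithm CAS returns exactly the stable models, in time $2^c(Sl)^{O(1)}$.*

**Proof:** Everything returned is stable. Suppose that a stable model $M$ is never recorded. Define $\psi$ with respect to $M$, and let $\Phi_r$ be the sum of $\psi$ over the used outputs after round $r$. There are at most $2S$ used outputs, so $\Phi_0\le2S\beta<2Sb$.

Add the inequalities of Lemma 3.2(2) over the steps of round $r$. The inputs contribute exactly $\Phi_{r-1}$. Among the outputs, the used ones contribute $\Phi_r$, each final one contributes at least $\beta$, and the rest contribute at least 0. Hence

$$\Phi_r+m\beta\ \le\ \Phi_{r-1}+mc+\tfrac12.$$

Since $\beta>c+3/2$ and $m\ge1$, we have $\Phi_r<\Phi_{r-1}-1$. After $2Sb$ rounds $\Phi_r$ is negative, which contradicts Lemma 3.2(1).

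We turn to the running time. Each table is read by at most one input. By Lemma 3.1, the total mass of all the tables after round $r$ is therefore at most $rS$. Each round thus creates at most $2S^2b\,2^b$ entries, and the whole run creates at most

$$4S^3b^2\,2^b=O(S^3n^2\,2^c)$$

entries. Weights are stored as integer multiples of $\eta$, with $O(n+\log S)$ bits each.

A guess, a derivation, or a stability test takes polynomial time per entry, including the sorting needed to merge duplicates. For an exchange, sort both inputs by their restriction $K$, and sort the entries of $t'$ with the same $K$ by decreasing weight. For each entry of $t$, scan the matching entries of $t'$, and stop as soon as (1) falls below $\theta$. At most one examined pair per entry of $t$ is rejected. So an exchange also takes polynomial time per entry read or created. □

**Example 3.4** Consider Example 2.4 after the guesses have reached the exchanges. The first exchange receives two tables, each with $2^{2d}$ entries of weight $2^{-2d}$. Let $K$ be an interpretation of $P_2\cup P_3$ with $x$ extensions in one table and $y$ in the other.

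If $\max\{x,y\}\le2^{b-2d}$, which is about $2^{d/2}$, then all $xy$ pairs are formed. Otherwise none is formed, but then $u(K)>2^{b-4d}$. This is heavy enough for the second exchange to combine $K$ with every interpretation of $P_5$. Each stable model therefore survives along one of the two routes.

**Remark 3.5** The proof of Theorem 3.3 uses only three facts: a guessed table contains the restriction of every solution, Extend is efficient and correct on solutions, and solutions can be recognized. This has two consequences.

First, closures may be defined using only the bad cycles with an even number of negative edges. A knowledge base without such cycles has at most one stable model, which can be found in polynomial time (Lin & Zhao, 2004; Fichte & Szeider, 2015). Extend may return anything when there is none.

Second, the algorithm applies to join queries with efficiently computable functional dependencies. A relation with $N$ tuples serves as a guess of cost $\log N$. Its tuples get weight $1/N$, rounded down to a multiple of $\eta$, unless $N>2^b$, when the table is empty. The term $1/(2S)$ in Lemma 3.2 covers this rounding.

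## 4. A Hierarchy of Tractable Subsets Based on Entropy

To obtain a hierarchy, we must find certificates as well as execute them. A *grouping* of $\Pi$ divides each strongly connected component of the dependency graph into nonempty *groups*. Throughout this section, $q$ bounds the number of groups in any one component. The number of components and the sizes of the groups are unrestricted.

Fix a component $s$, and compute closures in the subgraph induced by $s$. Let $\mathcal U_s$ be the family of all unions of groups of $s$. Consider the linear program

$$\text{maximize } h(s)\ \text{ over } h:\mathcal U_s\to\mathbb R_{\ge0},\ \text{ subject to the inequalities of all steps with sets in }\mathcal U_s.\tag{2}$$

Let $\lambda_s$ be its optimum, and let $\lambda=\sum_s\lambda_s$. Clearly $\lambda_s\le|s|$. Adding inequalities, as in Proposition 2.3, shows that no certificate for $s$ with sets in $\mathcal U_s$ costs less than $\lambda_s$.

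**Definition 4.1** *A knowledge base with a grouping belongs to $\Lambda_k$ if $2^{\lceil\lambda\rceil}\le k$.*

Linear programming duality gives a certificate of cost exactly $\lambda_s$. Clearing its denominators, however, gives only a doubly exponential bound in $q$ on its size. We avoid this by charging a small fee for every step.

**Lemma 4.2** *A certificate for the subgraph induced by $s$, of cost at most $\lambda_s+2$ and size $O(4^qn^3)$, can be constructed in time $2^{O(q)}l^{O(1)}$.*

**Proof:** Let $\delta=1/(n+1)$ and $\varepsilon=\delta/(5\cdot2^q)$. Relax (2) by adding $\varepsilon$ to the right-hand side of every step inequality, and let $\lambda'$ be the new optimum. We first show that

$$\lambda'\le\lambda_s+1.\tag{3}$$

For $A\in\mathcal U_s$, let $A^+$ be the union of the groups contained in $cl(A)$, and let $\gamma(A)$ be their number. We have $A\subseteq A^+$, and by Lemma 2.1 the map $A\mapsto A^+$ is monotone and idempotent. Given a solution $h$ of the relaxed program, define

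$$\rho(A)=2^q-2^{q-\gamma(A)},\qquad f(A)=h(A^+)+3\varepsilon\rho(A).$$

*The function $f$ satisfies the derive inequalities.* If $B\subseteq A^+$, then $B^+\subseteq A^+$. If $B^+=A^+$, then $f(B)=f(A)$. Otherwise $\rho(B)\le\rho(A)-1$ and $h(B^+)\le h(A^+)+\varepsilon$, so $f(B)\le f(A)$.

*The function $f$ satisfies the exchange inequalities.* If $A^+\subseteq B^+$, then $f(A\cup B)=f(B)$ and $f(A\cap B)\le f(A)$. The case $B^+\subseteq A^+$ is symmetric. Suppose then that $A^+$ and $B^+$ are incomparable. One relaxed exchange, applied to $A^+$ and $B^+$, and two relaxed derivations give

$$h((A\cup B)^+)+h((A\cap B)^+)\le h(A^+)+h(B^+)+3\varepsilon.$$

The set $(A\cap B)^+$ is a proper subset of both $A^+$ and $B^+$, so

$$2^{q-\gamma(A\cap B)}\ge2^{q-\gamma(A)}+2^{q-\gamma(B)}.$$

Since also $2^{q-\gamma(A\cup B)}\ge1$, we get $\rho(A\cup B)+\rho(A\cap B)\le\rho(A)+\rho(B)-1$. This cancels the error $3\varepsilon$.

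*The function $f$ nearly satisfies the guess inequalities.* We have

$$0\le f(A)\le|A|+2\varepsilon+3\varepsilon2^q\le|A|+\delta.$$

It follows that $(f-f(\emptyset))/(1+\delta)$ is feasible for (2). Therefore

$$h(s)\le f(s)\le(1+\delta)\lambda_s+\delta\le\lambda_s+1,$$

which proves (3).

Now take a basic optimal solution of the dual of the relaxed program. It gives each step $\pi$ a multiplicity $y_\pi\ge0$ such that:

- counted with these multiplicities, each set occurs as an output at least as often as it occurs as an input, and $s$ has a surplus of at least 1;
- $\sum_\pi y_\pi(\mathrm{cost}(\pi)+\varepsilon)=\lambda'$;
- at most $2^q$ of the $y_\pi$ are nonzero.

By (3), $\sum_\pi y_\pi\le(n+1)/\varepsilon=O(2^qn^2)$.

Put $m=2^{q+1}n$, and take $\lfloor my_\pi\rfloor$ copies of each step $\pi$. A step has at most two outputs, so the rounding leaves the requirements of Definition 2.2 short by at most $2^{q+1}$ outputs in all. Supply each missing output by a guess, which costs at most $n$. The result is a certificate of order $m$ and size $O(4^qn^3)$. Its cost is at most

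$$\lambda'+2^{q+1}n/m\le\lambda_s+2.$$

The linear program has at most $2^q$ variables and $O(4^q)$ constraints, which gives the time bound. □

**Theorem 4.3** *Let $\Pi$ be given with a grouping that has at most $q$ groups in each component.*

1. *$\Pi\in\Lambda_1$ iff $\Pi$ is stratified.*
2. *If $\Pi\in\Lambda_k$, then $\Pi$ has at most $k$ stable models, and they can be listed in time $k\,2^{O(q)}l^{O(1)}$.*
3. *The least $k$ with $\Pi\in\Lambda_k$ can be computed in time $2^{O(q)}l^{O(1)}$.*
4. *If a backdoor $X$ is a union of groups, then $\Pi\in\Lambda_{2^{|X|}}$. In particular, $\Pi\in\Lambda_{2^n}$.*

**Proof:** For part 4, the closure of $X\cap s$ within $s$ is $s$. Hence $\lambda_s\le|X\cap s|$ for every $s$.

For part 1, a stratified knowledge base has the empty backdoor. Conversely, suppose that $s$ contains a bad cycle. Let $h(A)$ be 1 if $A$ meets this cycle and 0 otherwise. The guess and exchange inequalities hold. The derive inequalities hold too, because if $A$ misses the cycle then so does $cl(A)$. Thus $\lambda_s\ge1$.

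For part 3, solve (2) for each component.

For part 2, we traverse the components in topological order, as Ben-Eliyahu's algorithm AAS does. By the splitting theorem (Lifschitz & Turner, 1994), $M$ is stable iff, for every component $s$, $M_s$ is a stable model of $\Pi[s,I]$, where $I$ is the restriction of $M$ to the earlier components. We maintain the list of interpretations of the visited components that meet this condition.

The dependency graph of $\Pi[s,I]$ is a subgraph of the graph induced by $s$. So the entropy function of its stable models, if it has any, is feasible for (2), and it has at most $2^{\lambda_s}$ stable models. The list therefore has at most $2^{\lambda-\lambda_s}$ members when we arrive at $s$, and at most $2^\lambda\le k$ at the end.

For each member $I$, run CAS on $\Pi[s,I]$ with the certificate of Lemma 4.2. One run takes time $2^{\lambda_s}2^{O(q)}l^{O(1)}$. Each of the at most $n$ components thus takes time $2^{\lambda}2^{O(q)}l^{O(1)}$. □

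Call a grouping *separating* if, in each component, the tails of the internal negative edges form a union of groups, and so do their heads. Any grouping can be made separating by cutting each group into at most four parts.

**Corollary 4.4** *Fix a polynomial-time rule that gives every knowledge base a separating grouping with $O(\log l)$ groups per component. Then the least class of a knowledge base can be found in polynomial time, the stable models of a member of $\Lambda_k$ can be listed in time $k\,l^{O(1)}$, and $\Omega_k\subseteq\Lambda_k$ for every $k$.*

**Proof:** The first two claims follow from Theorem 4.3. Ben-Eliyahu's index $t_\Pi$ is a product in which every component $s$ contributes, at least once, a factor $v_s=\min\{2^{k_s},2^{c_s}\}$. Here $k_s$ counts the atoms of $s$ that are negated in rules about $s$, and $c_s$ counts the rules about $s$ that negate an atom of $s$.

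The negative edges inside $s$ have $k_s$ tails and at most $c_s$ heads. Take the smaller of these two sets in each component. Their union is a backdoor $X$ made of groups, and $2^{|X|}\le t_\Pi$. Now apply Theorem 4.3(4). □

**Example 4.5** Group each component of a ring knowledge base according to $P_1,\dots,P_5$. The steps of Example 2.4, restricted to $s$, give $\lambda_s\le|s|/2$. So every ring knowledge base belongs to $\Lambda_k$ for $k=2^{\lceil5d/2\rceil}$.

## 5. First-Order Knowledge Bases

Ben-Eliyahu extends her algorithm to function-free first-order knowledge bases, using a dependency graph whose nodes are the predicate names. She gives no hierarchy for this case. Here the predicate names provide a grouping: pass to the ground instance, and group the atoms of each component by name.

Theorem 4.3 then applies, with $l$ the length of the ground instance and $q$ the largest number of mutually recursive predicates. We now ask how close the resulting bound is to the truth.

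Let $G$ be a signed directed graph. Let $\mathcal K(G,d)$ be the class of knowledge bases with at most $d$ constants whose predicates are unary and whose predicate dependency graph is a subgraph of $G$. We associate two numbers with $G$.

The *Shannon bound* $\sigma(G)$ is the optimum of (2) for the whole of $G$, with each node treated as one atom that forms its own group.

For a node $p$, let $N(p)$ be the set of tails of the edges into $p$, ignoring a positive loop at $p$. An *$a$-bit code* is a set $C$ of words $x=(x_p)_p$, with each $x_p\in\{0,1\}^a$, such that any two words that agree on $N(p)$ also agree at $p$. The *guessing number* $g(G)$ is the supremum of $(\log|C|)/a$ over all $a\ge1$ and all such codes (Riis, 2007).

As in truth maintenance, a *nogood* is a set of atoms that must not all be true. The Strong Exponential Time Hypothesis (SETH) states that there is no $\xi<1$ such that, for every $r$, satisfiability of $r$-CNF formulas with $v$ variables can be decided in time $2^{\xi v}$ times a polynomial (Impagliazzo & Paturi, 2001).

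**Theorem 5.1** *Fix $G$.*

1. *Every member of $\mathcal K(G,d)$ has $\lambda\le\sigma(G)\,d$.*

*Suppose in addition that $G$ has no cycle of positive edges through two or more nodes.*

2. *The largest number of stable models of a member of $\mathcal K(G,d)$ is $2^{(g(G)-o(1))d}$ as $d\to\infty$.*
3. *Assume SETH, and let $0<\varepsilon<g(G)$. No algorithm decides in time $2^{(g(G)-\varepsilon)d}\,l^{O(1)}$ whether a member of $\mathcal K(G,d)$ has a stable model that respects a given list of nogoods. Here $l$ includes the length of the list.*

**Proof:** For part 1, let $h_s$ be optimal in (2) for each component $s$ of the ground instance. For a set $A$ of predicates, let $A_s$ be the set of their atoms in $s$, and put

$$h(A)=\frac1d\sum_sh_s(A_s).$$

The guess and exchange inequalities for $G$ are immediate. For the derive inequalities, suppose that a bad cycle in $s$ reaches an atom of $p$ while avoiding $A_s$. Replace each atom by its predicate name. The cycle becomes a closed walk with a negative edge, so a bad cycle of $G$ reaches $p$ while avoiding $A$. Hence $B\subseteq cl(A)$ in $G$ implies $B_s\subseteq cl(A_s)$ in $s$. Thus $h$ is feasible, and $\lambda/d\le\sigma(G)$.

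For the upper bound in part 2, we show that the stable models form a $d$-bit code. If $p\in N(p)$, there is nothing to check. Otherwise, once the predicates in $N(p)$ are interpreted, the rules about $p$ become Horn, and their least model is the interpretation of $p$. So there are at most $2^{g(G)d}$ stable models.

For the lower bound, take an $a$-bit code $C$. Take a *block* of $a'=a+O(\log a)$ constants, large enough to admit an injection $E$ from $\{0,1\}^a$ into its subsets of size $\lfloor a'/2\rfloor$. For every $x\in C$, every node $p$, and every $j\in E(x_p)$, write a rule with head $p(j)$ whose body consists of:

- $p'(i)$, for each positive edge $p'\to p$ with $p'\ne p$ and each $i\in E(x_{p'})$;
- $\mathit{not}\ p'(i)$, for each negative edge $p'\to p$ and each $i$ in the block outside $E(x_{p'})$.

For $y\in C$, let $M^y$ be the set of all atoms $p(j)$ with $j\in E(y_p)$. Distinct sets of equal size are incomparable. So $M^y$ satisfies the body above iff $x$ and $y$ agree on $N(p)$. In that case $x_p=y_p$, and $M^y$ contains the head.

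Each atom of $M^y$ is the head of a rule, with $x=y$, whose body $M^y$ satisfies. The positive edges that we used form an acyclic graph, so these rules give proofs. Hence $M^y$ is stable.

With $\lfloor d/a'\rfloor$ disjoint blocks we get at least $|C|^{\lfloor d/a'\rfloor}$ stable models. A product of codes is a code, so $a$ may be taken as large as we like. Therefore $(\log|C|)/a'$ can be made arbitrarily close to $g(G)$.

For part 3, fix a block for which $w=\lfloor\log|C|\rfloor$ is at least $(g(G)-\varepsilon/2)a'$. Fix a map from the set of all its stable models onto $\{0,1\}^w$. Given an $r$-CNF formula with $v$ variables, take $\lceil v/w\rceil$ disjoint blocks, each representing up to $w$ variables through this map.

A clause involves at most $r$ blocks. For each choice of stable models of these blocks that falsifies the clause, declare their union a nogood. The stable models of a block are pairwise incomparable, so this nogood excludes exactly that choice. For fixed $r$, each clause yields a bounded number of nogoods of bounded size.

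The formula is satisfiable iff some stable model respects all the nogoods. Since $d=a'\lceil v/w\rceil$, the supposed algorithm would contradict SETH with $\xi=(g(G)-\varepsilon)/(g(G)-\varepsilon/2)$. □

**Example 5.2** Let $G$ be a ring of five nodes, with negative edges in both directions between neighbors. Choose one bit for each pair of neighbors, and let each node hold the bits of its two pairs. This gives a 2-bit code with $2^5$ words, so $g(G)\ge5/2$. Example 2.4 gives $\sigma(G)\le5/2$.

By Theorems 4.3 and 5.1, the stable models can be listed in time $2^{5d/2}l^{O(1)}$, and the constant $5/2$ cannot be lowered. Under SETH it cannot be lowered even if we ask only whether some stable model respects the nogoods.

The same conclusion holds for every graph without mutual positive recursion for which $g(G)=\sigma(G)$. This equality can fail (Baber, Christofides, Dang, Riis, & Vaughan, 2014), so the hierarchy does not always attain the exact exponent.

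## 6. Related Work

Gottlob et al. (2002) and Fichte and Szeider (2015) developed the use of feedback sets and backdoors for stable models. Fichte and Szeider also compare backdoors with the parameters behind Ben-Eliyahu's hierarchy. Lin and Zhao (2004) treat programs with few even cycles. Trinh, Benhamou, Soliman, and Fages (2025) bound the number of stable models by $2^{|X|}$, where $X$ meets every even cycle. Example 2.4 shows that certificates can be exponentially better than these feedback-set bounds. Lonc and Truszczyński (2004) give worst-case bounds in terms of the number of atoms. Subsets of equal size, which we use in Theorem 5.1, also appear in their extremal programs.

Guessing numbers and their Shannon bounds come from Riis (2007). The value $5/2$ for the five-cycle is known from that literature (see Christofides & Markström, 2011). Gottlob, Lee, Valiant, and Valiant (2012) introduced the corresponding linear program for joins with functional dependencies.

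The closest work is that of Abo Khamis, Ngo, and Suciu. Their algorithms CSMA (2016) and PANDA (2017) meet the linear programming bound up to a polylogarithmic factor whose degree depends on the query. CSMA allows dependencies computed by subroutines. For a *fixed* number of groups, one could therefore obtain the exponent of Theorem 4.3 by giving it the procedure of Lemma 2.1. The 2016 paper also has a simpler algorithm based on unconditional submodularity steps, like our exchanges, but it does not reach the bound in general.

Their PANDAExpress (2025) reduces the polylogarithmic factor to one logarithm. From it we take the idea of weighting tuples and discarding those below a threshold. It recovers the discarded tuples by a second recursive call, on a modified proof. Since this may happen at every composition step, the resulting bound on the number of calls is exponential in the length of the proof. The algorithms Jaguar and Guanaco (Abo Khamis & Chen, 2026a, 2026b) do without an explicit proof, but lose a small constant in the exponent. Polynomial dependence on the query was known in special cases, notably for the fractional edge cover bound without dependencies (Ngo, Porat, Ré, & Rudra, 2012).

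We know of no earlier algorithm that executes an arbitrary certificate with overhead polynomial in its size, or that meets the linear programming bound with overhead singly exponential in $q$. The new ingredients are the mass-preserving exchange, which removes the recursion, the repeated rounds, which remove the need to order the proof, and Lemma 4.2, which keeps the proof short.

## 7. Conclusion

In Ben-Eliyahu's hierarchy, the number of stable models and the cost of finding them share a bound because both are obtained by guessing. We have shown that they still share a bound, up to a factor polynomial in the sizes of the knowledge base and the proof, when the count is obtained from Shannon's inequalities. With logarithmically many groups per component, the best such bound can be computed beforehand in polynomial time.

Our algorithm may use as much space as time, whereas guessing a backdoor needs only polynomial space. We do not know whether this is necessary. In our example the gain over backdoors is a factor of $5/6$ in the exponent, and we have not determined how large the gain from certificates can be. Finally, parts 2 and 3 of Theorem 5.1 exclude mutual positive recursion. The upper bounds cover that case, but we have not found its exact exponent.

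## References

Abo Khamis, M., & Chen, H. (2026a). Jaguar: A primal algorithm for conjunctive query evaluation in submodular-width time. arXiv:2603.13624.

Abo Khamis, M., & Chen, H. (2026b). Guanaco: A global-uniformity algorithm for near-submodular-width conjunctive query evaluation. arXiv:2610.05440.

Abo Khamis, M., Ngo, H. Q., & Suciu, D. (2016). Computing join queries with functional dependencies. In *PODS-16*. arXiv:1604.00111.

Abo Khamis, M., Ngo, H. Q., & Suciu, D. (2017). What do Shannon-type inequalities, submodular width, and disjunctive Datalog have to do with one another? In *PODS-17*. arXiv:1612.02503.

Abo Khamis, M., Ngo, H. Q., & Suciu, D. (2025). PANDAExpress: A simpler and faster PANDA algorithm. arXiv:2512.10217.

Baber, R., Christofides, D., Dang, A. N., Riis, S., & Vaughan, E. (2014). Graph guessing games and non-Shannon information inequalities. arXiv:1410.8349.

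Ben-Eliyahu, R. (1996). A hierarchy of tractable subsets for computing stable models. *Journal of Artificial Intelligence Research*, *5*, 27–52.

Christofides, D., & Markström, K. (2011). The guessing number of undirected graphs. *Electronic Journal of Combinatorics*, *18*(1).

Elkan, C. (1990). A rational reconstruction of nonmonotonic truth maintenance systems. *Artificial Intelligence*, *43*, 219–234.

Fichte, J. K., & Szeider, S. (2015). Backdoors to tractable answer set programming. *Artificial Intelligence*, *220*, 64–103.

Gelfond, M., & Lifschitz, V. (1988). The stable model semantics for logic programming. In *Logic Programming: Proceedings of the 5th international conference*, pp. 1070–1080. MIT Press.

Gottlob, G., Lee, S. T., Valiant, G., & Valiant, P. (2012). Size and treewidth bounds for conjunctive queries. *Journal of the ACM*, *59*(3).

Gottlob, G., Scarcello, F., & Sideri, M. (2002). Fixed-parameter complexity in AI and nonmonotonic reasoning. *Artificial Intelligence*, *138*, 55–86.

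Impagliazzo, R., & Paturi, R. (2001). On the complexity of $k$-SAT. *Journal of Computer and System Sciences*, *62*, 367–375.

Lifschitz, V., & Turner, H. (1994). Splitting a logic program. In *ICLP-94*, pp. 23–37. MIT Press.

Lin, F., & Zhao, X. (2004). On odd and even cycles in normal logic programs. In *AAAI-04*, pp. 80–85.

Lonc, Z., & Truszczyński, M. (2004). Computing stable models: Worst-case performance estimates. *Theory and Practice of Logic Programming*, *4*, 193–231.

Ngo, H. Q., Porat, E., Ré, C., & Rudra, A. (2012). Worst-case optimal join algorithms. In *PODS-12*, pp. 37–48.

Riis, S. (2007). Information flows, graphs and their guessing numbers. *Electronic Journal of Combinatorics*, *14*, R44.

Trinh, V.-G., Benhamou, B., Soliman, S., & Fages, F. (2025). On the Boolean network theory of Datalog$^\neg$. arXiv:2504.15417.

Valiant, L. G., & Vazirani, V. V. (1986). NP is as easy as detecting unique solutions. *Theoretical Computer Science*, *47*, 85–93.
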